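# Estimation of arbitrary graphons visited by random walks, from the unlabelled sample alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk on a graphon reveals a subgraph in which well-connected vertices are over-represented. Tran and Vo proved that this bias can be removed for dense stochastic block models when the types and latent positions of the visited vertices are observed. We show that the unlabelled subgraph suffices and that no block structure is needed. A regularized Sinkhorn scaling of its adjacency matrix gives a strongly consistent estimator of every connected, non-bipartite graphon, as soon as the mean degree of the sample diverges. Neither condition on the graphon can be removed. For dense samples, when the degree function is bounded below, the same estimator is asymptotically normal and efficient for population means and subgraph densities. For block models, we also prove that the complete-data maximum likelihood estimator of the class proportions is consistent and efficient.

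**Contents.** 1. Introduction. 2. Probabilistic setting. 3. Estimation from the unlabelled graph. 4. Fluctuations and efficiency. 5. Conclusion.

## 1. Introduction

In respondent-driven sampling (RDS) [8], each participant recruits the next among his or her contacts, so that people are reached in proportion to their degrees. Volz and Heckathorn [20] compensate by weighting each participant by the inverse of his or her degree in the population. Athreya and Röllin [3] described the effect of the bias on the network itself: the sampled graph converges to a distorted version of the true graphon. They later obtained convergence to the true graphon by merging sampled vertices according to their latent positions [4].

The work closest to ours is that of Tran and Vo [17], on dense stochastic block models (SBM). Their main result [17, Prop. 4.2] is the consistency of a de-biased estimator which uses the edges, the types and the latent positions. For the case where only edges are seen, they give an algebraic equation for the class proportions, due to a referee, without a consistency result [17, Sec. 4.2.2]. They also leave open the consistency of the maximum likelihood estimator (MLE) of these proportions [17, Sec. 3.1].

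That algebraic equation is a matrix scaling problem in the sense of Sinkhorn [16], and it is our starting point. Recovering vertex weights from the stationary law of a walk on a known finite graph was studied in [10, 12], and the link with scaling is developed in [15]. Similar equations occur in Vardi's biased sampling model [19]. Duan, Lyu and Powell [5] recently proved limit theorems for scaled random matrices with independent entries whose normalized means are bounded above and below. Here the vertices are dependent, the kernel may vanish, and the scaling function may be unbounded.

Let $\kappa:[0,1]^2\to[0,1]$ be a graphon, that is, a symmetric Borel function. Set
$$d(x)=\int_0^1\kappa(x,y)\,dy,\qquad \bar d=\int_0^1 d(x)\,dx,\qquad K(x,dy)=\frac{\kappa(x,y)\,dy}{d(x)}.$$
We suppose that $d>0$ almost everywhere. Let $X=(X_i)_{i\ge1}$ be a Markov chain with kernel $K$. The law of the seed $X_1$ is arbitrary, subject to $d(X_1)>0$.

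**Definition 1.1.** Let $\rho_n\in(0,1]$. The RDS graph $G_n$ has vertices $1,\dots,n$ and a symmetric adjacency matrix $Y$ with $Y_{ii}=0$ and $Y_{i,i+1}=1$. Given $X$, the entries $Y_{ij}$ with $j\ge i+2$ are independent Bernoulli variables with parameters $\rho_n\kappa(X_i,X_j)$.

The model of [3, 17] is the case $\rho_n=1$. Our estimator sees only the isomorphism class of $G_n$. It uses no positions, types, population degrees or order of visit, and it does not use $\rho_n$.

Section 3 contains the main result, Theorem 3.2: this estimator is strongly consistent for every connected, non-bipartite $\kappa$ when $n\rho_n\to\infty$. No continuity, lower bound on $d$ or mixing rate is assumed. The difficulty is that a few visited vertices of very small degree could receive most of the estimated mass, while no rate is available in the ergodic theorem. We overcome it by showing that the empirical measure of the walk is nearly *invariant*, at a polynomial rate that does not depend on $\kappa$. Section 4 gives central limit theorems, matching lower bounds and the application to the SBM.

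## 2. Probabilistic setting

### 2.1. The random walk and its bias

**Assumption 1.** We have $n\rho_n\to\infty$. The graphon is *connected*: $\int_{S\times S^c}\kappa>0$ whenever $0<|S|<1$. It is *not bipartite*: there is no set $S$ such that $\kappa=0$ a.e. on $S^2\cup(S^c)^2$.

This assumption is in force everywhere except in Proposition 3.3. The walk is reversible for $m(dx)=d(x)\,dx/\bar d$, which is equivalent to Lebesgue measure. The notations $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $m$. For a bounded function $B$ of two variables, put
$$Bf(x)=\int B(x,y)f(y)\,m(dy),\qquad \|B\|_*=\sup_{|a|,|b|\le1}|\langle a,Bb\rangle|.$$
Let $\omega=\bar d/d$ and $u=\sqrt{\bar d}/d$. Then $\omega\,dm=dx$, and
$$u\cdot\kappa u=1,\qquad u\ge\sqrt{\bar d},\qquad m(u)=\bar d^{-1/2}. \tag{2.1}$$
The weight that removes the bias thus solves a scaling equation involving only $\kappa$ and the biased measure $m$.

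**Lemma 2.1.** Let $f\in L^2(m)$. If $f(x)=f(y)$ a.e. on $\{\kappa>0\}$, then $f$ is constant. If $f(x)=-f(y)$ a.e. on $\{\kappa>0\}$, then $f=0$.

*Proof.* For the first claim, apply connectedness to the sets $\{f\le c\}$. In the second case, $|f|$ is therefore a constant $c$. If $c>0$, the set $S=\{f=c\}$ makes $\kappa$ bipartite. ∎

Reversibility gives
$$\langle f,(I\mp K)f\rangle=\frac1{2\bar d}\iint\kappa(x,y)\big(f(x)\mp f(y)\big)^2dx\,dy. \tag{2.2}$$
Hence bounded harmonic functions are constant, and the stationary chain is ergodic. Let $m_n=\frac1n\sum_{i\le n}\delta_{X_i}$. The law of $X_2$ is absolutely continuous with respect to $m$, so Birkhoff's theorem gives $m_n(f)\to m(f)$ a.s. for each $f\in L^1(m)$. In particular, almost surely,
$$V_n:=m_n(1/d)\to1/\bar d,\qquad\text{and hence}\qquad \max_{i\le n}1/d(X_i)=o(n). \tag{2.3}$$
Note that $V_n\ge1$. The Volz–Heckathorn weights, which we do not observe, are
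$$p_i^\circ=\frac1{nV_n\,d(X_i)}.$$

### 2.2. Distances between graphons

For bounded kernels $B,B'$ on probability spaces with measures $\mu,\mu'$, the cut distance is
$$\delta_\square(B,B')=\inf_\gamma\sup_{|a|,|b|\le1}\Big|\iint\big(B(x,y)-B'(x',y')\big)a(x,x')b(y,y')\,d\gamma\,d\gamma\Big|,$$
where $\gamma$ ranges over the couplings of $\mu$ and $\mu'$. It is a pseudometric, invariant under measure-preserving pull-backs [9]. Unless another measure is named, $\kappa$ carries Lebesgue measure here.

For a simple graph $F$ on $\{1,\dots,k\}$, let
$$t(F,B)=\int\prod_{\{l,l'\}\in E(F)}B(x_l,x_{l'})\,d\mu^{\otimes k}.$$
For $[0,1]$-valued kernels, convergence in $\delta_\square$ is equivalent to convergence of all these densities [11, Ch. 11]. This is convergence in the distance $d_{\rm sub}$ of [3, 17].

A *reweighting* is a probability measure $\mu$ on $[0,1]$ with density bounded away from $0$ and $\infty$. Let $\mathbb P_\mu$ be the model of Definition 1.1 with seed law $\mu$ and transitions proportional to $\kappa(x,y)\mu(dy)$. Let $\kappa_\mu$ be $\kappa$ composed in each variable with the quantile function of $\mu$. By a change of variables, under $\mathbb P_\mu$ the graph $G_n$ is the RDS graph of $\kappa_\mu$ with a uniform seed.

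### 2.3. Empirical quantiles

As in [17], let $\Gamma$ and $\Gamma_n$ be the distribution functions of $m$ and $m_n$. The $X_i$ are a.s. distinct, so $\xi_n=\Gamma_n^{-1}\circ\Gamma$ equals $X_i$ on an interval of $m$-measure $1/n$. We identify vectors and matrices indexed by $\{1,\dots,n\}$ with step functions on these intervals. Thus $m(v)=\frac1n\sum_iv_i$ and $(Bv)_i=\frac1n\sum_jB_{ij}v_j$. We write
$$f^{(n)}=(f(X_i))_i=f\circ\xi_n,\qquad \kappa^{(n)}=(\kappa(X_i,X_j))_{ij},\qquad A_n=Y/\rho_n.$$

The next lemma is a version of the limit theorem of [3] for our setting; see also [1].

**Lemma 2.2.** Let $f\in L^1(m)$. Almost surely:

(i) $\|f^{(n)}-f\|_1\to0$;

(ii) $\|A_n-\kappa^{(n)}\|_*\le5(n\rho_n)^{-1/2}$ for large $n$;

(iii) $\|A_n-\kappa\|_*\to0$.

*Proof.* (i) The function $\Gamma$ is continuous and strictly increasing, and $\Gamma_n\to\Gamma$. So $\xi_n(x)\to x$ on $(0,1)$, which settles the case of continuous $f$. In general, approximate $f$ in $L^1(m)$ by a continuous $f'$ and use $\|(f-f')^{(n)}\|_1=m_n|f-f'|\to\|f-f'\|_1$.

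(ii) The supremum is attained at sign vectors $a,b$. Entries with $|i-j|\le1$ contribute at most $3/(n\rho_n)$. Given $X$, the sum
$$\sum_{j\ge i+2}(a_ib_j+a_jb_i)\big(Y_{ij}-\rho_n\kappa(X_i,X_j)\big)$$
has independent centred terms bounded by $2$, and variance at most $2\rho_nn^2$. When $n\rho_n\ge16$, Bernstein's inequality shows that it exceeds $4n^{3/2}\rho_n^{1/2}$ with probability at most $e^{-3n}$. Sum over the $4^n$ pairs $(a,b)$ and apply the Borel–Cantelli lemma.

(iii) It remains to show that $\kappa^{(n)}\to\kappa$ in $L^1(m\otimes m)$. Let $\kappa'$ be a continuous graphon and $H=|\kappa-\kappa'|$. For each $i$, the variables $H(X_i,X_j)-\int H(X_i,y)K(X_{j-1},dy)$, $j>i$, are martingale differences bounded by $1$. By Azuma's inequality, a.s. for large $n$, their sums over $i<j\le n$ are all at most $n^{2/3}$. Since $K(x,dy)\le dy/d(x)$,
$$m_n^{\otimes2}(H)\le\frac1n+\frac2{n^{1/3}}+2V_n\iint H(x,y)\,m_n(dx)\,dy.$$
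The right side has a limit at most $2\bar d^{-2}\iint H\,dx\,dy$, which can be made arbitrarily small. Conclude as in (i). ∎

## 3. Estimation from the unlabelled graph

### 3.1. The estimator and its consistency

Let $D_n=\frac1n\sum_{i,j}Y_{ij}$ be the mean degree of $G_n$, for $n\ge2$. For $\lambda>0$, consider the regularized sample version of (2.1):
$$x_i\Big(\lambda+\frac1{D_n}\sum_jY_{ij}x_j\Big)=1,\qquad 1\le i\le n. \tag{3.1}$$
It has exactly one positive solution. Indeed, it says that $y=\log x$ is a critical point of the strictly convex, coercive function
$$\frac1{2D_n}\sum_{i,j}Y_{ij}e^{y_i+y_j}+\sum_i(\lambda e^{y_i}-y_i).$$
This equation and its variational form also appear in random matrix theory, as the quadratic vector equation on the imaginary axis [2]. Put $p_i(\lambda)=x_i/\sum_jx_j$.

**Definition 3.1.** The estimator is built in two steps.

**First step.** Compute $p(\lambda_n)$ and $p(1/n)$, where $\lambda_n=D_n^{-1/13}$.

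**Second step.** Set $\widehat p=p(1/n)$ if $\sum_i|p_i(1/n)-p_i(\lambda_n)|\le\sqrt{\lambda_n}$, and $\widehat p=p(\lambda_n)$ otherwise. Divide $[0,1]$ into intervals of lengths $\widehat p_1,\dots,\widehat p_n$. Let $\widehat\kappa_n$ equal $Y_{ij}$ on the product of the $i$th and $j$th intervals.

Relabelling the vertices only permutes the intervals. The value $\lambda_n$ ensures consistency, while the value $1/n$ gives efficiency in Section 4. We have not optimized the exponent $1/13$.

**Theorem 3.2.** Under Assumption 1, for every law of the seed, almost surely,
$$\sum_{i=1}^n|\widehat p_i-p_i^\circ|\to0\qquad\text{and}\qquad\delta_\square\big(\rho_n^{-1}\widehat\kappa_n,\kappa\big)\to0.$$
In particular, $d_{\rm sub}(\widehat\kappa_n,\kappa)\to0$ a.s. when $\rho_n=1$.

The conditions on $\kappa$ are sharp in the following sense.

**Proposition 3.3.** Suppose that $d>0$ a.e. and that $\kappa$ is disconnected or bipartite. Then there is a reweighting $\mu$ such that, with uniform seeds, no estimator based on $Y$ is consistent in probability for $\delta_\square$ at both $\kappa$ and $\kappa_\mu$.

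The connected, non-bipartite graphons therefore form the largest class stable under reweighting on which consistent estimation is possible.

### 3.2. Proof of Theorem 3.2

By Lemma 2.2, $c_n:=D_n/(n\rho_n)=\langle1,A_n1\rangle$ tends a.s. to $\langle1,\kappa1\rangle>0$. If $x$ solves (3.1), then $z=x/\sqrt{c_n}$ satisfies
$$z(\lambda'+A_nz)=1,\qquad\lambda'=\sqrt{c_n}\,\lambda,\qquad np(\lambda)=z/m(z). \tag{3.2}$$
We show that $z\to u$ in measure, and then bound its total mass. Both steps rest on one inequality.

#### 3.2.1. A comparison inequality

**Lemma 3.4.** Let $B\ge0$ be a bounded symmetric kernel and $\lambda>0$. Let $z,v,w$ be positive bounded functions with $z(\lambda+Bz)=1$. Put
$$R(v,w)=\|vBw-1\|_1+\|wBv-1\|_1,\qquad a=\frac{z-v}{z+v}.$$
Then
$$m(z)\le\sqrt{m(v)m(w)}+R(v,w)/\lambda, \tag{3.3}$$
$$\frac12\iint B(x,y)v(x)v(y)\big(a(x)+a(y)\big)^2dm\,dm\le R(v,v)+\lambda m(v). \tag{3.4}$$

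*Proof.* Let $b=(z-w)/(z+w)$. Then $|a|,|b|\le1$ and
$$\tfrac12(z+v)(x)\,(z+w)(y)\,\big(a(x)+b(y)\big)=z(x)z(y)-v(x)w(y).$$
Multiply by $B(x,y)(a(x)+b(y))$ and integrate. The left side gives a number $\mathcal E\ge0$. Since $zBz=1-\lambda z$,
$$\mathcal E=\langle a,zBz-vBw\rangle+\langle b,zBz-wBv\rangle\le R(v,w)-\lambda m(za+zb).$$
Now
$$za=\frac{z-v}2+\frac{(z-v)^2}{2(z+v)}\ge\frac{z-v}2,$$
and likewise $zb\ge(z-w)/2$. Hence
$$\mathcal E+\lambda m(z)\le R(v,w)+\tfrac\lambda2\big(m(v)+m(w)\big).$$
Taking $w=v$ gives (3.4). Replacing $(v,w)$ by $(sv,w/s)$ leaves $R$ unchanged, and optimizing over $s>0$ gives (3.3). ∎

#### 3.2.2. Convergence in measure

**Lemma 3.5.** Almost surely, for every positive sequence $\lambda\to0$, the solutions of (3.2) converge to $u$ in $m$-measure.

*Proof.* Fix an outcome for which $\|A_n-\kappa\|_*\to0$. Choose $L_n\ge1$ with $L_n\to\infty$ and $L_n^2\|A_n-\kappa\|_*\to0$, and let $v_n=u\wedge L_n$. With $B=A_n$, equation (2.1) and dominated convergence give
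$$R(v_n,v_n)\le2L_n^2\|A_n-\kappa\|_*+2\|v_n\kappa v_n-1\|_1\to0.$$
Let $a_n=(z-v_n)/(z+v_n)$. Apply (3.4), using $v_n\ge\sqrt{\bar d}$ and $m(v_n)\le m(u)$. This shows that $\iint A_n(a_n(x)+a_n(y))^2\,dm\,dm\to0$. Replacing $A_n$ by $\kappa$ costs at most $4\|A_n-\kappa\|_*$, so
$$\iint\kappa(x,y)\big(a_n(x)+a_n(y)\big)^2dm\,dm=2\langle a_n^2,\kappa1\rangle+2\langle a_n,\kappa a_n\rangle\to0.$$
This nonnegative quadratic form is weakly lower semicontinuous on $L^2(m)$. By Lemma 2.1, every weak limit point of $(a_n)$ is zero. The operator $\kappa$ is compact, so $\langle a_n,\kappa a_n\rangle\to0$, and thus $\langle a_n^2,\kappa1\rangle\to0$.

Since $\kappa1>0$ a.e., we get $a_n\to0$ in measure. The lemma follows from $z=v_n(1+a_n)/(1-a_n)$. ∎

#### 3.2.3. Control of the total mass

To use (3.3), we need a pair $(v,w)$ with $R(v,w)=o(\lambda_n)$. The pair in the last proof comes with no rate, so we build one from the trajectory. Set
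$$\varepsilon=(n\rho_n)^{-1/12},\qquad d_n(y)=\sum_ip_i^\circ\kappa(X_i,y),\qquad\nu_n(dy)=(m_nK)(dy)=V_nd_n(y)\,dy.$$

**Lemma 3.6.** Almost surely, for large $n$ and all $f\in\{1,\kappa(X_1,\cdot),\dots,\kappa(X_n,\cdot)\}$,
$$\Big|(m_n-\nu_n)\Big(\frac f{\varepsilon+d_n}\Big)\Big|\le3\varepsilon.$$

*Proof.* The test function depends on the whole trajectory. We first reduce this dependence to a few coordinates by Maurey's sampling argument [14], and then decouple those coordinates.

*Step 1.* Let $k=\lceil\sqrt n\rceil$. Given $X$, draw $i_1,\dots,i_k$ independently from $p^\circ$, and put $b=\frac1k\sum_l\kappa(X_{i_l},\cdot)$. For each $y$, the variable $b(y)$ has mean $d_n(y)$ and variance at most $1/(4k)$. Some choice of the indices therefore satisfies
$$(m_n+\nu_n)|b-d_n|\le k^{-1/2}\le n^{-1/4}.$$
For this choice, replacing $d_n$ by $b$ in the test function costs at most $\varepsilon^{-2}n^{-1/4}\le\varepsilon$.

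*Step 2.* Now fix deterministic indices $i_1,\dots,i_k$ and one of the $n+1$ choices of $f$. The function $\psi=\varepsilon f/(\varepsilon+b)$ takes values in $[0,1]$. It depends only on $(X_j)_{j\in J}$, for a deterministic set $J$ with $|J|\le k+1$.

Define a law $\mathbb P'$ as follows. Draw $X_1$ from the seed law, and draw the $X_j$, $j\in J\setminus\{1\}$, independently and uniformly. Then draw the other $X_j$ in increasing order from $K(X_{j-1},\cdot)$. On the event $\Omega_n=\{\min_{i\le n}d(X_i)\ge1/n\}$,
$$\frac{d\mathbb P}{d\mathbb P'}=\prod_{j\in J\setminus\{1\}}\frac{\kappa(X_{j-1},X_j)}{d(X_{j-1})}\le n^{k+1}.$$

Under $\mathbb P'$, the function $\psi$ is determined by the initial draws. Consequently
$$\sum_{2\le j\le n,\ j\notin J}\big(\psi(X_j)-K\psi(X_{j-1})\big)$$
is a sum of martingale differences bounded by $1$. It differs from $n(m_n-\nu_n)(\psi)$ by at most $k+2$, which is below $n^{4/5}$ for large $n$. Azuma's inequality gives
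$$\mathbb P\big(\Omega_n\cap\{|(m_n-\nu_n)(\psi)|>2n^{-1/5}\}\big)\le2n^{k+1}e^{-n^{3/5}/2}.$$

*Step 3.* This bound remains summable after multiplication by the number $(n+1)n^k$ of choices. By (2.3), $\Omega_n$ holds a.s. for large $n$. So a.s., for large $n$, we have $|(m_n-\nu_n)(\psi)|\le2n^{-1/5}$ for all choices at once, including that of Step 1. Finally, $2\varepsilon^{-1}n^{-1/5}\le2\varepsilon$. ∎

**Lemma 3.7.** For $\lambda=\lambda_n$, the solution of (3.2) satisfies $\|z-u\|_1\to0$ a.s.

*Proof.* Define
$$v_i=\frac1{\varepsilon+d(X_i)},\qquad w_i=\frac1{V_n(\varepsilon+d_n(X_i))}.$$
Both vectors are bounded by $1/\varepsilon$, and $m(v)\le V_n$. After division by $V_n\ge1$, Lemma 3.6 gives
$$\Big|\frac1n\sum_jf(X_j)w_j-\int f(y)\frac{d_n(y)}{\varepsilon+d_n(y)}\,dy\Big|\le3\varepsilon.$$
Taking $f=1$ yields $m(w)\le1+3\varepsilon$. Taking $f=\kappa(X_i,\cdot)$ yields
$$\big|v_i(\kappa^{(n)}w)_i-1\big|=\frac{|(\kappa^{(n)}w)_i-d(X_i)-\varepsilon|}{\varepsilon+d(X_i)}\le\frac\varepsilon{d(X_i)}\Big(4+\int\frac{\kappa(X_i,y)}{\varepsilon+d_n(y)}\,dy\Big).$$
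Average over $i$, using $\frac1n\sum_i\kappa(X_i,y)/d(X_i)=V_nd_n(y)$. We obtain
$$\|v\,\kappa^{(n)}w-1\|_1\le5\varepsilon V_n.$$
Next, $(\kappa^{(n)}v)_j\le V_nd_n(X_j)$, so $w\,\kappa^{(n)}v\le1$. By symmetry of $\kappa^{(n)}$,
$$\|w\,\kappa^{(n)}v-1\|_1=1-\langle v,\kappa^{(n)}w\rangle\le5\varepsilon V_n.$$
By Lemma 2.2(ii), replacing $\kappa^{(n)}$ by $A_n$ adds at most $5\varepsilon^{-2}\varepsilon^6$ to each norm. Hence $R(v,w)=O(\varepsilon)$ for $B=A_n$.

Since $\lambda'$ is of order $(n\rho_n)^{-1/13}$, we have $\varepsilon/\lambda'\to0$. Inequality (3.3) now gives
$$\limsup_n m(z)\le\bar d^{-1/2}=m(u).$$
Finally, $\|z-u\|_1=m(z)-m(u)+2m((u-z)_+)$. The last term tends to zero by Lemma 3.5 and dominated convergence. ∎

#### 3.2.4. End of the proof

Let $\widehat\omega=n\widehat p$. Lemma 3.7 gives $np(\lambda_n)\to u/m(u)=\omega$ in $L^1(m)$. By construction, $\|\widehat\omega-np(\lambda_n)\|_1\le\sqrt{\lambda_n}$, so $\widehat\omega\to\omega$ in $L^1(m)$. Lemma 2.2(i) gives $np^\circ=\omega^{(n)}/m_n(\omega)\to\omega$. This proves the first assertion.

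Whichever value of $\lambda$ is selected, Lemma 3.5 and Fatou's lemma show that $m(z)$ stays bounded away from zero. By (3.2), $\widehat\omega A_n\widehat\omega\le m(z)^{-2}\le C$. Also $\kappa\widehat\omega\le1$. Let $L>0$ and $|a|,|b|\le1$. Separating the set $\{\widehat\omega>L\}$, whose $m$-measure is at most $1/L$, we find
$$\big|\langle a\widehat\omega,(A_n-\kappa)(b\widehat\omega)\rangle\big|\le L^2\|A_n-\kappa\|_*+\frac{2C}L+2\int_{\widehat\omega>L}\widehat\omega\,dm.$$
The functions $\widehat\omega$ are uniformly integrable. Letting $n\to\infty$ and then $L\to\infty$ shows that the cut distance between $A_n$ and $\kappa$, both equipped with the measure $\widehat\omega\,dm$, tends to zero.

The first of these kernels is at distance zero from $\rho_n^{-1}\widehat\kappa_n$. By a maximal coupling, the second is within $\|\widehat\omega-\omega\|_1$ of $\kappa$ equipped with $\omega\,dm=dx$. ∎

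### 3.3. Proof of Proposition 3.3

There is a set $S$ with $0<|S|<1$ such that $\kappa$ vanishes a.e. on $S\times S^c$, or a.e. on $S^2\cup(S^c)^2$. For $0<s<1$, let $\mu_s$ spread mass $s$ uniformly on $S$ and mass $1-s$ uniformly on $S^c$.

For a.e. $x$, the measure $\kappa(x,y)dy$ is carried by one of these two sets. The transition kernel under $\mathbb P_{\mu_s}$ is therefore still $K$, and only the seed law changes. The laws of $Y$ for $\kappa$ and $\kappa_{\mu_s}$ are thus within a constant factor of each other, uniformly in $n$. An estimator converging in probability to $\kappa$ under the first also converges to $\kappa$ under the second.

The edge density of $\kappa_{\mu_s}$ is $c_1s^2+c_2(1-s)^2$ or $c_3s(1-s)$, with positive constants. It is not constant in $s$, so $\delta_\square(\kappa_{\mu_s},\kappa)>0$ for some $s$. ∎

## 4. Fluctuations and efficiency

### 4.1. Graphons with degrees bounded below

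**Assumption 2.** In addition to Assumption 1, $\rho_n=1$ and $\inf_xd(x)>0$.

The graphon may still vanish and be discontinuous. The kernel $K$ now has the bounded density $\tau(x,y)=u(x)\kappa(x,y)u(y)$ with respect to $m$, so it is compact and self-adjoint. By (2.2) and Lemma 2.1, its norm on centred functions is at most some $\beta\in(0,1)$. For $j\ge2$, the density of $K^j$ is $\tau_j(x,y)=\langle\tau(x,\cdot),K^{j-2}\tau(y,\cdot)\rangle$. Therefore
$$\sup_{x,y}|\tau_j(x,y)-1|\le C\beta^j,\qquad j\ge1. \tag{4.1}$$

For a bounded Borel function $f$, define
$$g=\omega\Big(f-\int_0^1f\Big),\qquad h=\sum_{j\ge0}K^{2j}g,\qquad\sigma^2(f)=\langle g,h\rangle=\langle g,(I-K^2)^{-1}g\rangle.$$
The series converges uniformly because $m(g)=0$. For a simple graph $F$ on $k$ vertices, let $t_l(x)$ be the integral defining $t(F,\kappa)$ with $x_l=x$ held fixed. Put $f_F=\sum_{l=1}^kt_l$.

**Theorem 4.1.** Under Assumption 2, the following hold.

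(i) We have $\sum_i|\widehat p_i-p_i^\circ|=O_P(n^{-1/2})$, and for every bounded Borel $f$,
$$\sqrt n\Big(\sum_i\widehat p_if(X_i)-\int_0^1f\Big)\Rightarrow\mathcal N(0,\sigma^2(f)).$$

(ii) For every simple graph $F$,
$$\sqrt n\big(t(F,\widehat\kappa_n)-t(F,\kappa)\big)\Rightarrow\mathcal N(0,\sigma^2(f_F)).$$

(iii) These variances are optimal. Let $\Psi(\mu)=\mu(f)$, or let $\Psi(\mu)=t(F,\kappa_\mu)$ and $f=f_F$. Put $\mu_s=(1+sh_0)dx$ with $h_0=h-\int_0^1h$. All estimators $T_n$ based on $Y$ and $(f(X_i))_{i\le n}$ satisfy
$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|s|\le c/\sqrt n}n\,\mathbb E_{\mu_s}\big(T_n-\Psi(\mu_s)\big)^2\ge\sigma^2(f).$$
Moreover, the normal limits in (i) and (ii), with centring $\Psi(\mu_s)$, remain valid under $\mathbb P_{\mu_s}$ for $s=c/\sqrt n$.

#### 4.1.1. Expansions along the walk

Let $P_{ij}=u(X_i)Y_{ij}u(X_j)$. The following lemma uses a classical counting argument for dependent U-statistics, as in [21].

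**Lemma 4.2.** Let $\phi,\phi_1,\dots,\phi_k$ be bounded Borel functions, and let $F$ be a simple graph on $k$ vertices.

(a) $\|P\phi^{(n)}-(K\phi)^{(n)}\|_4=O_P(n^{-1/2})$.

(b) Put $H(x)=\prod_l\phi_l(x_l)\prod_{E(F)}\kappa(x_l,x_{l'})$. Let $H_l$ be its $m$-integral over all variables but $x_l$. Then
$$\frac1{n^k}\sum_{i_1,\dots,i_k}\prod_l\phi_l(X_{i_l})\prod_{E(F)}Y_{i_li_{l'}}=m^{\otimes k}(H)+\sum_l(m_n-m)(H_l)+O_P(1/n).$$

*Proof.* Let $W$ be a bounded function of $k$ variables. Suppose that its $m$-integral in $x_l$ vanishes identically for each $l$ in a set $U$. We claim that
$$\big|\mathbb E\,m_n^{\otimes k}(W)\big|\le Cn^{-|U|/2}. \tag{4.2}$$
For a tuple $(i_1,\dots,i_k)$, put $i_0=1$ and
$$\Delta=\max_{l\in U}\ \min_{0\le l'\le k,\ l'\ne l}|i_l-i_{l'}|.$$
Given $X_1$, the joint density of the distinct later variables is a product of factors $\tau_j$. If $\Delta\ge1$ is attained at $l$, then $X_{i_l}$ occurs in at most two factors, each equal to $1+O(\beta^\Delta)$. Replacing them by $1$ makes the integral vanish. So $|\mathbb EW(X_{i_1},\dots,X_{i_k})|\le C\beta^\Delta$, which also holds for $\Delta=0$.

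Join each $l\in U$ to an $l'$ attaining its minimum. The resulting graph on $\{0,\dots,k\}$ contains a forest with at least $|U|/2$ edges. Hence at most $Cn^{k-|U|/2}(\Delta+1)^k$ tuples have a given $\Delta$. Summing over $\Delta$ proves (4.2).

(a) Given $X$, the difference $(P\phi^{(n)})_i-\frac1n\sum_j\tau(X_i,X_j)\phi(X_j)$ is $O(1/n)$ plus an average of independent, bounded, centred variables. Its fourth moment is $O(n^{-2})$. Now apply (4.2) to
$$W(x,y_1,\dots,y_4)=\prod_{l=1}^4\big(\tau(x,y_l)\phi(y_l)-K\phi(x)\big),$$
which is centred in four variables.

(b) Tuples with two equal or consecutive indices form a fraction $O(1/n)$ of all tuples. So the conditional mean of the left side given $X$ is $m_n^{\otimes k}(H)+O(1/n)$. Changing one edge changes the left side by $O(n^{-2})$. By the Efron–Stein inequality, its conditional variance is $O(n^{-2})$.

Expand $m_n^{\otimes k}=(m+(m_n-m))^{\otimes k}$. A term with $j\ge2$ factors $m_n-m$ equals $m_n^{\otimes j}(W)$, for a bounded $W$ centred in every variable. Applying (4.2) to $W\otimes W$ shows that this term is $O_P(n^{-j/2})$. ∎

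#### 4.1.2. Proof of Theorem 4.1

*Step 1: the weights.* Take $\lambda=\lambda_n$ or $\lambda=1/n$ in (3.2). Set $\zeta=z/u^{(n)}$, $\eta=\zeta-1$ and $r=P1-1$. Then
$$1/\zeta=\lambda'u^{(n)}+P\zeta,\qquad(I+P)\eta=-r-\lambda'z-\eta(r+P\eta). \tag{4.3}$$
Lemma 4.2(a) gives $\|r\|_2=O_P(n^{-1/2})$ and $\|r\|_\infty\le n^{1/4}\|r\|_4=o_P(1)$. By Lemmas 2.2 and 3.5, $\zeta\to1$ in measure. Since $P$ is bounded,
$$1/\zeta\ge P(\zeta\wedge1)\ge1-\|r\|_\infty-C\|(1-\zeta)_+\|_1.$$
Thus $\max_i\zeta_i\le1+o_P(1)$, and so $\|\eta\|_1=o_P(1)$. The first equation in (4.3) then gives $\|\eta\|_\infty=o_P(1)$.

Every bounded symmetric kernel satisfies $\|B\|_{\rm op}^4\le\operatorname{tr}B^4\le\|B\|_\infty^3\|B\|_*$. Lemma 2.2 gives $\|P-\tau\|_*\to0$, so $P\to K$ in operator norm. Hence $I+P\ge\frac{1-\beta}2I$ for large $n$. The second equation in (4.3) yields
$$\tfrac{1-\beta}2\|\eta\|_2\le O_P(n^{-1/2}+\lambda)+o_P(1)\|\eta\|_2,$$
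so that $\|\eta\|_2=O_P(n^{-1/2}+\lambda)$.

As $p_i(\lambda)$ is proportional to $\zeta_ip_i^\circ$, we get $\sum_i|p_i(\lambda)-p_i^\circ|=O_P(n^{-1/2}+\lambda)$. The two candidates in Definition 3.1 are therefore $O_P(\lambda_n)$ apart, and $\widehat p=p(1/n)$ with probability tending to one. From now on $\lambda=1/n$.

*Step 2: population means.* Let $\phi=h-Kh$, so that $m(\phi)=0$ and $g=\phi+K\phi$. We have
$$\sum_ip_i(1/n)f(X_i)-\int_0^1f=\frac{m_n(g)+\langle\eta,g^{(n)}\rangle}{\langle\zeta,\omega^{(n)}\rangle},$$
and the denominator is $1+O_P(n^{-1/2})$. By Lemma 4.2(a) and (4.3),
$$\langle\eta,g^{(n)}\rangle=\langle(I+P)\eta,\phi^{(n)}\rangle+O_P(1/n)=-\langle r,\phi^{(n)}\rangle+O_P(1/n).$$
Apply Lemma 4.2(b) to $H(x,y)=\phi(x)\tau(x,y)$, for which $H_1=\phi$ and $H_2=K\phi$. It gives $\langle r,\phi^{(n)}\rangle=m_n(K\phi)+O_P(1/n)$. Altogether,
$$\sum_i\widehat p_if(X_i)-\int_0^1f=m_n(\phi)+O_P(1/n)=\frac{M_n}n+O_P(1/n), \tag{4.4}$$
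where $M_n=\sum_{i<n}\big(h(X_{i+1})-Kh(X_i)\big)$.

This martingale has bounded increments. Its predictable variation divided by $n$ tends to $\|h\|_2^2-\|Kh\|_2^2=\sigma^2(f)$. The martingale central limit theorem proves (i).

*Step 3: subgraph densities.* Write $n\widehat p=\omega^{(n)}+e$, so that $\|e\|_2=O_P(n^{-1/2})$. Let $\widehat t_l$ be defined as $t_l$, with $A_n$ in place of $\kappa$ and $\omega^{(n)}dm$ in place of $dx$. Test $\widehat t_l-t_l$ against functions bounded by $1$, and replace one factor at a time. This gives
$$\|\widehat t_l-t_l\|_1\le C\big(\|A_n-\kappa\|_*+\|\omega^{(n)}-\omega\|_1\big)\to0.$$
By boundedness and Lemma 2.2(i), $\|\widehat t_l-t_l^{(n)}\|_2\to0$.

Now expand $t(F,\widehat\kappa_n)$ in powers of $e$.

- By Lemma 4.2(b), the term without $e$ is $t(F,\kappa)+(m_n-m)(\omega f_F)+O_P(1/n)$.
- The linear term is $\sum_l\langle e,\widehat t_l\rangle=\langle e,f_F^{(n)}\rangle+o_P(n^{-1/2})$.
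- The other terms are $O(\|e\|_1^2)=O_P(1/n)$.

Therefore
$$t(F,\widehat\kappa_n)-t(F,\kappa)=\sum_i\widehat p_if_F(X_i)-\int_0^1f_F+o_P(n^{-1/2}),$$
and (ii) follows from (4.4).

*Step 4: optimality.* Given $X$, the law of $Y$ under $\mathbb P_{\mu_s}$ does not depend on $s$. For $s=c/\sqrt n$, the log-likelihood ratio of $(X_1,\dots,X_n,Y)$ with respect to $s=0$ is
$$\log(1+sh_0(X_1))+\sum_{i<n}\log\frac{1+sh_0(X_{i+1})}{1+sKh_0(X_i)}=\frac{cM_n}{\sqrt n}-\frac{c^2}2\sigma^2(f)+o_P(1),$$
by Taylor's formula and the ergodic theorem. The family is thus locally asymptotically normal with information $\sigma^2(f)$. For both functionals, the derivative of $\Psi(\mu_s)$ at $0$ is $\int_0^1fh_0=\langle g,h\rangle=\sigma^2(f)$.

The local asymptotic minimax theorem ([7], [18, Thm 3.11.5]) bounds the risk in (iii) below by the squared derivative divided by the information. This ratio is $\sigma^2(f)$; if $\sigma^2(f)=0$, the bound is trivial. Finally, by Le Cam's third lemma, $M_n/\sqrt n\Rightarrow\mathcal N(c\sigma^2(f),\sigma^2(f))$ under $\mathbb P_{\mu_s}$. This shift equals $\lim_n\sqrt n(\Psi(\mu_s)-\Psi(\mu_0))$, which proves the last claim. ∎

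### 4.2. Stochastic block models

We return to the model of [17]. Here $\rho_n=1$, and $[0,1]$ is divided into intervals $I_1,\dots,I_Q$ of lengths $\alpha_q>0$. The graphon equals $\pi_{qr}\in(0,1)$ on $I_q\times I_r$, so Assumption 2 holds. Let $Z_i$ be the type of $X_i$, let $N_n^q$ count the visits to type $q$, and put $\widetilde\alpha_q=m(I_q)$. Define
$$g_q=\omega(\mathbf 1_{I_q}-\alpha_q),\qquad\Sigma_{qr}=\langle g_q,(I-K^2)^{-1}g_r\rangle.$$
When $f$ is constant on each class, so is $h$. The lower bound of Theorem 4.1(iii) therefore holds within the SBM, even if $\pi$ and the types are known. Hence $\Sigma$ is the efficient covariance for $\alpha$ when positions are unobserved.

#### 4.2.1. Only the graph is observed

Declare $i$ and $j$ to be in the same class when
$$\max_{l\ne i,j}|(Y^2)_{il}-(Y^2)_{jl}|\le n^{3/4}.$$
This comparison of common neighbours is taken from Zhang, Levina and Zhu [22]. If the relation is not an equivalence, use a single class. Let $\widehat\alpha_q$ be the total $\widehat p$-weight of class $q$, and let $\widehat\pi_{qr}$ be the edge frequency between classes $q$ and $r$.

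**Corollary 4.3.** Suppose that the rows of $\pi$ are distinct. Almost surely, $Q$ and the classes are recovered exactly for large $n$. After matching labels, $(\widehat\alpha,\widehat\pi)\to(\alpha,\pi)$ a.s., $\widehat\pi-\pi=O_P(1/n)$, and $\sqrt n(\widehat\alpha-\alpha)\Rightarrow\mathcal N(0,\Sigma)$.

*Proof.* Given $X$ and $i\ne l$, the entry $(Y^2)_{il}$ is a sum of independent Bernoulli variables, with mean $(\pi\operatorname{diag}(N_n)\pi)_{Z_iZ_l}+O(1)$. By Hoeffding's inequality, a.s. for large $n$, all deviations are at most $n^{2/3}$.

The matrix $\pi\operatorname{diag}(\widetilde\alpha)\pi$ has the same null space as $\pi$, so its rows are distinct. Since $N_n/n\to\widetilde\alpha$, exact recovery follows.

The edge frequency between two true classes averages order $n^2$ conditionally independent Bernoulli$(\pi_{qr})$ variables and at most $n$ path edges. This gives the claims on $\widehat\pi$. Those on $\widehat\alpha$ follow from Theorems 3.2 and 4.1(i), with the Cramér–Wold device. ∎

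#### 4.2.2. Maximum likelihood with observed types

The complete likelihood of [17, Eq. (3.2)] is
$$\mathcal L(\alpha,\pi)=\frac{\prod_{i\le n}\alpha_{Z_i}}{\prod_{i<n}(\pi\alpha)_{Z_i}}\prod_{i<j}\pi_{Z_iZ_j}^{Y_{ij}}(1-\pi_{Z_iZ_j})^{1-Y_{ij}}.$$

**Proposition 4.4.** Almost surely, $\mathcal L$ has a maximizer for large $n$. Any such maximizer $(a,\varpi)$ converges a.s. to $(\alpha,\pi)$, and $\sqrt n(a-\alpha)\Rightarrow\mathcal N(0,\Sigma)$.

*Proof.* Split $\log\mathcal L$ into the log-probability of the type sequence and the Bernoulli log-likelihood of the non-consecutive pairs. The first part is always nonpositive, and is at least $-Cn$ at the true parameter. Outside any fixed neighbourhood of $\pi$, the second part is eventually below its value at $\pi$ by at least a constant times $n^2$. Near $\pi$, the likelihood extends continuously to the closed simplex and vanishes on its boundary. So an interior maximizer exists, and $\varpi\to\pi$.

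Let $\widehat\pi$ denote the edge frequencies between the true classes. The factor $\prod_{i<n}(\varpi a)_{Z_i}$ contributes $O(n)$ to the score equations for $\varpi$. These equations therefore give $\varpi=\widehat\pi+O(1/n)$.

As $\mathcal L$ is homogeneous of degree one in its first argument, the Lagrange equations for $a$ are
$$N_n^q=a_q+\sum_{i<n}T_{Z_iq},\qquad T_{pq}=\frac{\varpi_{pq}a_q}{(\varpi a)_p}.$$
Thus $N_n/n$ is $T$-invariant up to $O(1/n)$. Since $T_{pq}\ge(\min\varpi)a_q$, the matrix $T$ contracts total variation by the factor $1-\min\varpi$ (Doeblin's argument, [13, Ch. 16]). Its invariant law is $\Lambda_\varpi(a)$, where $\Lambda_\varpi(a)_q=a_q(\varpi a)_q/(a^\top\varpi a)$. Consequently
$$N_n/n=\Lambda_\pi(a)+O\big(1/n+|\widehat\pi-\pi|\big). \tag{4.5}$$

Every limit point $a^*$ of $a$ solves $\Lambda_\pi(a^*)=\widetilde\alpha$, and so is positive. The vector $y$ defined by $e^{y_q}=a_q^*/(\widetilde\alpha_q\sqrt{a^{*\top}\pi a^*})$ is then a critical point of
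$$\tfrac12\sum_{q,r}\pi_{qr}\widetilde\alpha_q\widetilde\alpha_re^{y_q+y_r}-\sum_q\widetilde\alpha_qy_q.$$
This function is strictly convex, so the solution $a^*$ is unique and equals $\alpha$.

Write $a_q=\alpha_q(1+\eta_q)$, and view $\eta$ as a function constant on each class. Expanding (4.5) gives
$$\frac{N_n^q}{n\widetilde\alpha_q}-1=\big((I+K)(\eta-m(\eta))\big)_q+O(|\eta|^2)+O_P(1/n).$$
The linear map on the right is injective on $\{\sum_q\alpha_q\eta_q=0\}$. Since $\eta\to0$, it follows that $\eta=O_P(n^{-1/2})$. Take the scalar product with the function $\phi$ associated with $f=\mathbf 1_{I_q}$. We obtain
$$m_n(\phi)=\langle\eta,g_q\rangle+O_P(1/n)=a_q-\alpha_q+O_P(1/n).$$
This is the expansion (4.4), and the normal limit follows. ∎

**Example 4.5.** Let $Q=2$, and let $d_1,d_2$ be the two values of $d$. The function $g_1$ is an eigenfunction of $K$ with eigenvalue $\vartheta=\pi_{11}\alpha_1/d_1+\pi_{22}\alpha_2/d_2-1$. Thus
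$$\Sigma_{11}=\frac{\alpha_1\alpha_2\,\bar d^{\,2}}{d_1d_2(1-\vartheta^2)}.$$
The Volz–Heckathorn estimator has error $m_n(g_1)/m_n(\omega)$. Its asymptotic variance is $\|g_1\|_2^2\frac{1+\vartheta}{1-\vartheta}=(1+\vartheta)^2\Sigma_{11}$. When $\vartheta>0$, the estimated weights therefore do better than the true inverse degrees. For the parameters simulated in [17], namely $\alpha_1=2/3$ and $(\pi_{11},\pi_{12},\pi_{22})=(0.7,0.4,0.8)$, the asymptotic variance is about $0.251$ with $\widehat p$ and $0.410$ with $p^\circ$.

## 5. Conclusion

The bias of random walk sampling can be removed using only the unlabelled sampled graph. One estimator does so for all connected, non-bipartite graphons and all diverging mean degrees. It is efficient for dense samples when the degree function is bounded below, which covers the block models of Tran and Vo.

Theorem 3.2 gives no rate of convergence, and we have not studied the maximizer of the incomplete likelihood or its SAEM approximation. Branching recruitment is another natural extension. It would require an analogue of Lemma 3.6 for walks indexed by trees.
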